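# An uncomputable lower bound for reproducing the $g_3$ errors of functional dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the following problem. Given a relation $r$ over $n$ attributes, find a small relation, not necessarily a subset of $r$, in which every functional dependency has the same error as in $r$, up to an additive $\varepsilon$. For each of the error measures $g_1$, $g_2$ and $g_3$ of Kivinen and Mannila, the number of tuples needed is bounded in terms of $n$ and $\varepsilon$ alone. For $g_1$ and $g_2$ we give explicit bounds. For $g_3$, the fraction of tuples that must be deleted, we show that for every fixed $0<\varepsilon<1/54$ the worst-case number of tuples grows faster than every computable function of $n$. We also show that, with the schema as part of the input, it is undecidable whether a linear inequality between $g_3$ errors holds in all relations. The proofs use two known theorems on two-player games, due to Bowen et al. and Dinur et al.

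## 1. Introduction

The constraints of a real database often hold only after some exceptional rows are set aside. Let $r$ be a relation over a set $R$ of $n$ attributes, and let $X,Y\subseteq R$. Two tuples $u,v\in r$ *violate* the functional dependency $X\to Y$ if $u[X]=v[X]$ and $u[Y]\ne v[Y]$. Kivinen and Mannila [8] introduced three measures for the error of a dependency $f$ in $r$:

- $G_1(f,r)$ is the number of ordered violating pairs;
- $G_2(f,r)$ is the number of *violating tuples*, that is, tuples that occur in such pairs;
- $G_3(f,r)$ is the least number of tuples whose deletion leaves no violating pair.

The scaled versions are $g_1=G_1/|r|^2$, $g_2=G_2/|r|$ and $g_3=G_3/|r|$.

Two of their results are our starting point. First, a random sample of $O(n|r|^{1/2}/\varepsilon)$ tuples is likely to violate every dependency whose $g_3$ error exceeds $\varepsilon$. Second, the errors obey linear inequalities corresponding to Armstrong's rules, such as

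$$g_i(X\to Z,r)\le g_i(X\to Y,r)+g_i(Y\to Z,r).\tag{1}$$

One would like to strengthen both results. A small relation should also tell how large the errors are, and its size should not depend on $|r|$. To achieve this we are willing to give up random sampling, and even to invent new tuples. For exact dependencies such a relation is an Armstrong relation, and $2^n$ tuples always suffice [1]. One would also like to extend (1) to a complete set of rules for deriving inequalities between errors.

In this paper we show that both goals can be reached effectively for $g_1$ and $g_2$, and neither for $g_3$. In Section 2 we define the number $N_i(n,\varepsilon)$ of tuples needed to reproduce all $g_i$ errors within $\varepsilon$. It is always finite, and we bound it for $i=1,2$. In Section 3 we prove that for fixed $0<\varepsilon<1/54$, for instance for an accuracy of one percentage point, $N_3(n,\varepsilon)$ eventually exceeds every computable function of $n$. We also prove that the valid linear inequalities for $g_3$, over arbitrary schemas, are not recursively enumerable. Both results depend on a test for permutations, which we construct in Section 4.

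Väänänen [14] proposed axioms for inferring one upper bound on a $g_3$ error from others. Fröhlich et al. [5] showed that these axioms are incomplete in general and complete for unary dependencies. Our inequalities may have many errors on both sides. Undecidability results are known for entropies of attribute sets [16, 17], but they do not concern $g_3$.

The closest result we know of is due to Lyons et al. [10]. Using the refutation of the Aldous–Lyons conjecture [2, 3], they showed that the size of a graph that approximates the neighbourhood statistics of a bounded-degree graph has no bound computable from the accuracy and the radius. Our problem has two further difficulties. Nothing like a degree bound is imposed on the small relation. Moreover, the accuracy is fixed and applies to each dependency separately, so every tuple of the small relation may be an exception to many dependencies that held exactly. We overcome these difficulties with an inequality whose coefficients have bounded total weight, however large the schema is. The two substantial results that we use without proof, from Bowen et al. [3] and Dinur et al. [4], are stated in Appendix A.

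All relations are finite and nonempty. We write $XY$ for $X\cup Y$, identify an attribute with its singleton, and denote by $s[X]$ the set of $X$-values in $s$. The symbol $\mathbb E$ denotes expectation.

## 2. Replicas of a relation

Let $0<\varepsilon<1$, and let $r$ and $s$ be relations over $R$. We call $s$ an *$\varepsilon$-replica* of $r$ with respect to $g_i$ if

$$|g_i(f,s)-g_i(f,r)|\le\varepsilon$$

for each of the $4^n$ dependencies $f$ over $R$. Let $N_i(n,\varepsilon)$ be the least $N$ such that every relation over $n$ attributes has such a replica with at most $N$ tuples.

This number is finite. Divide $[0,1]^{4^n}$ into finitely many cubes of side at most $\varepsilon$. For each cube that contains the error vector of some relation, choose one such relation. Every relation has a replica among those chosen. The same argument was used by Alon for graphs (see [9]). It gives no explicit bound, but for two of the measures a bound is easy to find.

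**Proposition 2.1.** *We have $N_1(n,\varepsilon)\le\lceil128n/\varepsilon^2\rceil$ and $N_2(n,\varepsilon)\le\lceil2n/\varepsilon^2\rceil\,2^{2^n}$.*

**Proof.** For $g_1$, let $m=\lceil128n/\varepsilon^2\rceil$. We may assume $|r|>m$. Draw a set $s$ of $m$ tuples without replacement. The mean of $g_1(f,s)$ is within $1/m\le\varepsilon/2$ of $g_1(f,r)$. Exchanging one tuple changes $g_1(f,s)$ by at most $2/m$, so the martingale obtained by revealing the tuples one by one has differences at most $2/m$. By Azuma's inequality, a deviation of more than $\varepsilon/2$ from the mean has probability at most $2e^{-\varepsilon^2m/32}<4^{-n}$. Hence, some $s$ is good for all $f$.

For $g_2$, we may assume $|r|\ge2$. Given $u\in r$, list the agree sets $\{A\mid u[A]=v[A]\}$, where $v\in r-\{u\}$, as $Z_1,\dots,Z_p$. We use repetitions to make $p=2^n$. Let the relation $r_u$ contain for each $w\in\{0,1\}^p$ a tuple whose $A$-value is $(w_j)_{j:\,A\notin Z_j}$. The tuples for $w\neq w'$ agree exactly on the intersection of the sets $Z_j$ with $w_j\ne w'_j$. Thus, any given tuple of $r_u$ is violating for $X\to Y$ if and only if some $Z_j$ contains $X$ but not $Y$. This happens if and only if $u$ is violating in $r$.

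Let $m=\lceil2n/\varepsilon^2\rceil$. By Hoeffding's inequality, there are $u_1,\dots,u_m\in r$ such that for every $f$ the fraction of violating tuples among them is within $\varepsilon$ of $g_2(f,r)$. Take the union of $r_{u_1},\dots,r_{u_m}$, after making their values disjoint on every attribute that is not constant in $r$. Tuples from different parts violate $X\to Y$ only if $X$ is constant in $r$ and $Y$ is not. In that case all tuples were violating already. Hence, the union is an $\varepsilon$-replica. □

The proof shows that $g_2(f,r)$ is the average of the values $g_2(f,r_u)$. Therefore, an inequality $\sum_fc_fg_2(f,r)\le0$ holds in all relations over $R$ if it holds in those with $2^{2^n}$ tuples. For $g_1$ it is enough to check relations with two tuples, since $G_1$ is a sum over pairs. For these two measures, validity is thus decidable.

The next example shows that for $g_3$ we really must allow new tuples.

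**Example 2.2.** Let $r$ over $AB$ be the edge set of a $d$-regular bipartite graph with no cycle of length at most $m$. Such graphs exist for all $d$ and $m$. We have $g_3(A\to B,r)=g_3(B\to A,r)=1-1/d$. A subrelation $s$ with at most $m$ tuples is a forest, so $|s[A]|+|s[B]|>|s|$. Its two errors are $1-|s[A]|/|s|$ and $1-|s[B]|/|s|$, and one of them is below $1/2$. Hence, for $\varepsilon<1/2$, replicas that are subrelations cannot be bounded in size, even for $n=2$.

## 3. A lower bound for the measure $g_3$

Our main result is the following.

**Theorem 3.1.** *Let $0<\varepsilon<1/54$, and let $b:\mathbb N\to\mathbb N$ be computable. Then $N_3(n,\varepsilon)>b(n)$ for all sufficiently large $n$.*

We derive it from a result about inequalities. A *form* over $R$ is a function $\Psi(s)=\sum_fc_fg_3(f,s)$ with rational coefficients. Its *weight* is $\sum_f|c_f|$. Turing machines are always started on an empty tape.

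**Theorem 3.2.** *For every rational $0<\delta<1$ there is an algorithm that, given a Turing machine $M$, constructs a schema $R_M$ and, for any given $R\supseteq R_M$, a form $\Psi$ over $R$ of weight at most $18$ with the following properties.*

(i) *If $M$ halts, then $\Psi(r)\ge1/3-\delta$ for some relation $r$ over $R$.*

(ii) *If $M$ does not halt, then $\Psi(s)\le\delta$ for every relation $s$ over $R$.*

We record the consequences for inequalities before giving the proofs.

**Corollary 3.3.** (i) *The set of pairs $(R,\Psi)$ such that $\Psi(s)\le0$ for all relations $s$ over $R$ is not recursively enumerable.*

(ii) *For $\varepsilon<1/108$, no algorithm computes $\sup_s\Psi(s)$ within $\varepsilon$, given a schema and a form $\Psi$ of weight at most $1$.*

**Proof.** (i) Take $\delta=1/10$ in Theorem 3.2, and consider the form $\Psi(s)-2\delta g_3(\emptyset\to R,s)$. It is $0$ if $|s|=1$. Otherwise we have $1/2\le g_3(\emptyset\to R,s)\le1$. Hence, the form is nonpositive on all relations if and only if $M$ does not halt.

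(ii) Choose $\delta$ with $(1/3-2\delta)/18>2\varepsilon$. Applied to $\Psi/18$, the algorithm would decide whether $M$ halts. □

Thus, no effective system of rules derives exactly the valid linear inequalities for $g_3$.

**Proof of Theorem 3.1.** Fix a rational $\delta>0$ with $18\varepsilon+2\delta<1/3$. For $n\ge|R_M|$, extend $R_M$ to $n$ attributes, and call a relation $s$ over this schema an *$n$-witness* for $M$ if $\Psi(s)>\delta$. Only halting machines have witnesses. If $M$ halts, every $\varepsilon$-replica of the relation in Theorem 3.2(i) is a witness, so $M$ has an $n$-witness with at most $N_3(n,\varepsilon)$ tuples.

Let $k(n)$ be the largest $k\le n$ such that $|R_M|\le n$ for all two-symbol machines $M$ with at most $k$ states. This function is computable, nondecreasing and unbounded. Given $k$, consider the machines with at most $k$ states that have an $n$-witness with at most $b(n)$ tuples for some $n$ with $k(n)=k$. We can list these machines, since up to renaming of values only finitely many relations need to be tried. They all halt. Hence, their largest running time $\beta(k)$, taken to be $0$ if there are none, is computable.

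Let $\mathrm{BB}(k)$ be the largest running time of any halting two-symbol machine with at most $k$ states. If $N_3(n,\varepsilon)\le b(n)$, then $\beta(k(n))=\mathrm{BB}(k(n))$. As $\mathrm{BB}$ eventually exceeds every computable function [11], this can happen only for finitely many $n$. □

We now turn to Theorem 3.2. Indices $i$ are taken modulo $3$. A *triangle system* consists of three disjoint finite sets $S_1,S_2,S_3$ of *symbols* and two rational probability distributions. The first is on *triangles* $T=(A_1,A_2,A_3)\in S_1\times S_2\times S_3$. The second is on *twins*, which are pairs $(A,A')$ of symbols from the same set $S_i$.

A *matching* is a set of ordered pairs, no two of which have the same first or the same second component. Suppose we have sets $L_1,L_2,L_3$, not necessarily disjoint, and a matching $U_A\subseteq L_i\times L_{i+1}$ for each $A\in S_i$. We denote by $\operatorname{cyc}(T)$ the number of triples $(u_1,u_2,u_3)$ such that $(u_i,u_{i+1})\in U_{A_i}$ for all $i$. The following theorem is proved in Section 4.

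**Theorem 3.4.** *For every rational $0<\delta<1$ there is an algorithm that, given $M$, constructs a triangle system with the following properties.*

(i) *If $M$ halts, there are permutations $\pi_A$ of a nonempty finite set $\Omega$ such that, for a random triangle, a random twin and an independent uniform $\omega\in\Omega$,*

$$\Pr[\pi_{A_3}\pi_{A_2}\pi_{A_1}\omega\ne\omega]\le\delta\quad\text{and}\quad\Pr[\pi_A\omega=\pi_{A'}\omega]\le\delta.$$

(ii) *If $M$ does not halt, then for all sets $L_i$ with at most $N$ elements each and all matchings $U_A$,*

$$\mathbb E\operatorname{cyc}(T)\le\mathbb E\,|U_A\cap U_{A'}|+\delta N.$$

**Proof of Theorem 3.2.** The schema $R_M$ has three attributes $C_1,C_2,C_3$, one attribute for each symbol, and one attribute for each triangle. We denote the attributes of the last two kinds by the symbol or triangle itself. Let $D_i=C_{i-1}C_i$. For $T=(A_1,A_2,A_3)$, let $F_T$ consist of the twelve dependencies

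$$TD_i\to R,\qquad TC_i\to A_i,\qquad A_iD_i\to R,\qquad A_iD_{i+1}\to R\qquad(i=1,2,3).$$

For a twin from $S_i$, let $f_{AA'}$ be the dependency $AA'C_i\to R$. We define

$$\Psi(s)=2\,\mathbb E\,g_3(T\to R,s)-\sum_ig_3(\emptyset\to C_i,s)-\mathbb E\sum_{f\in F_T}g_3(f,s)-\mathbb E\,g_3(f_{AA'},s).$$

The weight is at most $2+3+12+1=18$.

(i) Assume that $M$ halts. The relation $r$ has a tuple $(\omega,j)$ for each $\omega\in\Omega$ and each *layer* $j=1,2,3$. Its values are as follows.

- The value of $C_i$ is a new constant $*$ in layers $i$ and $i+1$, and $\omega$ in layer $i+2$.
- The value of $A\in S_i$ is $\pi_A\omega$ in layer $i$, and $\omega$ in the other layers.
- The value of $T$ is $\pi_{A_2}\pi_{A_1}\omega$, $\pi_{A_2}\omega$ and $\omega$ in layers $1$, $2$ and $3$, respectively.
- The attributes outside $R_M$ are constant.

The tuples are distinct, and we have $g_3(\emptyset\to C_i,r)=1/3$ and $g_3(T\to R,r)=2/3$. Two different tuples agree on $D_i$ only if both are in layer $i$, and within a layer each symbol and each triangle is a key. Hence, the nine members of $F_T$ with right-hand side $R$ hold.

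The tuples with a given $T$-value are $(\omega,1)$, $(\pi_{A_1}\omega,2)$ and $(\pi_{A_2}\pi_{A_1}\omega,3)$ for some $\omega$. It follows that $TC_1\to A_1$ and $TC_2\to A_2$ hold, and that $G_3(TC_3\to A_3,r)$ is the number of points moved by $\pi_{A_3}\pi_{A_2}\pi_{A_1}$. Finally, $G_3(f_{AA'},r)$ is the number of points at which $\pi_A$ and $\pi_{A'}$ agree. Therefore,

$$\Psi(r)\ge4/3-1-\delta/3-\delta/3\ge1/3-\delta.$$

(ii) Assume that $M$ does not halt. Let $s$ be any relation over $R$, let $N=|s|$, and write $G(f)=G_3(f,s)$. We first recover the layers. Let $K_i$ be a largest set of tuples that agree on $C_i$, so $|K_i|=N-G(\emptyset\to C_i)$. Define

$$L_i=K_{i-1}\cap K_i\quad\text{and}\quad\kappa=|K_1\cap K_2\cap K_3|.$$

A tuple that lies in exactly $j$ of the sets $K_i$ lies in $\binom j2$ of the sets $L_i$. Hence,

$$\sum_i|L_i|\ge\sum_i|K_i|-N+\kappa=2N+\kappa-\sum_iG(\emptyset\to C_i).\tag{2}$$

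The tuples of $L_i$ agree on $D_i$. For any attribute $B$, a subrelation satisfying $BD_i\to R$ therefore contains at most one tuple of $L_i$ for each $B$-value. This gives

$$|L_i|-|L_i[B]|\le G(BD_i\to R).\tag{3}$$

Next we recover the matchings. For each symbol $A$, each $j$ and each value in $L_j[A]$, fix one tuple of $L_j$ with that value, and call it an *$A$-representative* of $L_j$. For $A\in S_i$, let $U_A$ consist of the pairs $(u,v)$ such that $u$ and $v$ are $A$-representatives of $L_i$ and $L_{i+1}$, respectively, and $u[A]=v[A]$. This is a matching, and its pairs have different $A$-values.

Consider a triangle $T$. At least $\sum_i|L_i[T]|-2|s[T]|$ values of $T$ occur in all three sets $L_i$. We have $|s[T]|=N-G(T\to R)$, so by (2) and (3) the number of these values is at least

$$\kappa+2G(T\to R)-\sum_iG(\emptyset\to C_i)-\sum_iG(TD_i\to R).$$

For each such value, choose a triple $(u_1,u_2,u_3)\in L_1\times L_2\times L_3$ of tuples having it. For a given $i$, the condition $(u_i,u_{i+1})\in U_{A_i}$ can fail in three ways.

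1. We have $u_i[A_i]\ne u_{i+1}[A_i]$. Both tuples are in $K_i$, so they violate $TC_i\to A_i$. Different triples give disjoint violating pairs, so this happens for at most $G(TC_i\to A_i)$ triples.
2. The tuple $u_i$ is not an $A_i$-representative of $L_i$. By (3), this happens for at most $G(A_iD_i\to R)$ triples.
3. The tuple $u_{i+1}$ is not an $A_i$-representative of $L_{i+1}$. This happens for at most $G(A_iD_{i+1}\to R)$ triples.

Consequently,

$$\operatorname{cyc}(T)\ge\kappa+2G(T\to R)-\sum_iG(\emptyset\to C_i)-\sum_{f\in F_T}G(f).\tag{4}$$

Consider then a twin from $S_i$ and a pair $(u,v)\in U_A\cap U_{A'}$. If $u=v$, the tuple lies in $L_i\cap L_{i+1}=K_1\cap K_2\cap K_3$. If $u\ne v$, the pair violates $f_{AA'}$. These violating pairs are disjoint, since their $A$-values differ. Thus,

$$|U_A\cap U_{A'}|\le\kappa+G(f_{AA'}).\tag{5}$$

We take expectations in (4) and (5) and subtract. The terms $\kappa$ cancel, and Theorem 3.4(ii) gives $N\Psi(s)\le\delta N$. □

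The empty left-hand sides in $\Psi$ are only a convenience. Add a new attribute $Z$ to $R$ and to every left-hand side. The value of the resulting form on $s$ is a weighted average of the values of $\Psi$ on the groups of tuples with a common $Z$-value. Hence, both parts of Theorem 3.2 remain true.

## 4. Constructing the triangle systems

In this section we prove Theorem 3.4. The construction adapts the three-query test of Håstad [6], with a smoothing step in the manner of Khot [7]. Taller and Vidick [13] analysed Håstad's test for matrix-valued assignments; see also [18, 19] for recent hardness results on linear equations with such assignments. We need ordinary permutations when $M$ halts, and we must allow arbitrary partial matchings when it does not. To obtain permutations, we index the coordinates of the test by the possible stabilizers of a point.

A *group* will mean a finite vector space over $\mathbb F_2$. A *character* is a homomorphism to $\{1,-1\}$. A *measurement* is a finite family of positive semidefinite complex $d\times d$ matrices whose sum is at most the identity $I$.

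A *linear game* is given by a random triple $(e,x,\varphi)$ with finitely many values and rational probabilities. The *questions* $e$ and $x$ have associated groups $\Lambda_e$ and $\Lambda_x$, and $\varphi:\Lambda_x\to\Lambda_e$ is a homomorphism. Each $e$ also has a set $\mathrm{Acc}_e$ of *accepted* characters of $\Lambda_e$. The *value* of the game is the supremum of

$$\mathbb E\sum_{b\in\mathrm{Acc}_e}\operatorname{tr}\bigl(Q^e_b\,K\,P^x_{b\circ\varphi}\,K\bigr).\tag{6}$$

Here $d$ is arbitrary, $(Q^e_b)_b$ and $(P^x_a)_a$ are measurements for each $e$ and $x$, and $K$ is a nonnegative diagonal matrix with $\operatorname{tr}K^2=1$. In this section we only use $K=d^{-1/2}I$.

Suppose each $\Lambda_e$ has a distinguished subgroup $J_e$. We call a subgroup $H$ of $\Lambda_e$ *admissible* if every character that is trivial on $H$ but not on $J_e$ is accepted. In particular, $\Lambda_e$ itself is admissible.

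**Lemma 4.1.** *For every $\sigma>0$ and every integer $k\ge1$ there is an algorithm that, given $M$, constructs a linear game and subgroups $J_e$ of order $2^k$ with the following properties.*

(i) *If $M$ halts, all the groups $\Lambda_e$ and $\Lambda_x$ act on one nonempty finite set $\Omega_0$. For every triple $(e,x,\varphi)$ and every $\alpha\in\Lambda_x$, the elements $\alpha$ and $\varphi(\alpha)$ act in the same way. No nonzero element of $J_e$ has a fixed point, and the stabilizer in $\Lambda_e$ of every point is admissible.*

(ii) *If $M$ does not halt, the value of the game is at most $\sigma$.*

Lemma 4.1 is proved in Appendix A. Given $\delta$, choose positive integers $k$, $h$ and $t$ such that

$$2^{-k}\le\delta,\qquad(1-\delta)^h\le\delta/3,\qquad h^2/t\le\delta/3,$$

and apply the lemma with $\sigma=\delta^2/(9(h+1)^2)$.

For a list $\mathbf e=(e_1,\dots,e_t)$ of questions, a *type* is a list $H=(H_1,\dots,H_t)$ of admissible subgroups $H_l\subseteq\Lambda_{e_l}$. Let

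$$\Gamma_{\mathbf e}=\prod_H\ \prod_{l=1}^t\Lambda_{e_l}/H_l.$$

An element $\gamma$ of this group has a *block* $\gamma_H=(\gamma_{H,1},\dots,\gamma_{H,t})$ for each type $H$. We write $H^{(j)}$ for $H$ with its $j$th entry omitted. For $q=(j,x,(e_l)_{l\ne j})$, let $\Gamma_q$ be the product of copies of $\Lambda_x$, one for each list $(H_l)_{l\ne j}$ of admissible subgroups.

The symbols of $S_1$ are pairs $(q,\alpha)$ with $\alpha\in\Gamma_q$. The sets $S_2$ and $S_3$ are two copies of the set of pairs $(\mathbf e,\gamma)$ with $\gamma\in\Gamma_{\mathbf e}$. We include just those $q$ and $\mathbf e$ that can occur in the following procedure.

**Algorithm 4.2.** Drawing a triangle and a twin.

*Input.* The game of Lemma 4.1.

*Output.* A random triangle and a random twin.

*Method.*

1. Draw independent triples $(e_l,x_l,\varphi_l)$ for $l=1,\dots,t$, and an independent uniform $j\in\{1,\dots,t\}$. Let $\mathbf e=(e_1,\dots,e_t)$ and $q=(j,x_j,(e_l)_{l\ne j})$.
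2. Define homomorphisms $\Phi:\Gamma_q\to\Gamma_{\mathbf e}$ and $\iota:J_{e_j}\to\Gamma_{\mathbf e}$ by
$$(\Phi\alpha)_{H,j}=\varphi_j(\alpha_{H^{(j)}})+H_j,\qquad(\iota z)_{H,j}=z+H_j,$$
with all components $(H,l)$, $l\ne j$, equal to zero.
3. Draw $\alpha\in\Gamma_q$, $\gamma\in\Gamma_{\mathbf e}$ and $z\in J_{e_j}$ uniformly and independently.
4. Draw $\nu\in\Gamma_{\mathbf e}$ by choosing each block independently: with probability $\delta$ choose it uniformly, and otherwise set it to zero.
5. Output the triangle $\bigl((q,\alpha),(\mathbf e,\gamma),(\mathbf e,\gamma+\Phi\alpha+\nu)\bigr)$.
6. Output the twin $\bigl((\mathbf e,\gamma),(\mathbf e,\gamma+\iota z)\bigr)$, taken from $S_2$ or $S_3$ with equal probability.

**Proof of Theorem 3.4.** The two distributions are rational and can be computed from $M$.

(i) Assume that $M$ halts, and let $\Omega=\Omega_0^t$. Given $\mathbf e$, the stabilizers of the coordinates of $\omega\in\Omega$ form a type $H(\omega)$. Let $\gamma\in\Gamma_{\mathbf e}$ replace each $\omega_l$ by $\gamma_{H(\omega),l}\,\omega_l$. This is well defined. Since the groups are abelian, it preserves $H(\omega)$, so we obtain an action of $\Gamma_{\mathbf e}$.

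Let $\alpha\in\Gamma_q$ replace $\omega_j$ by $\alpha_{H(\omega)^{(j)}}\,\omega_j$ and leave the other coordinates unchanged. This map depends only on $q$ and $\alpha$. It coincides with the action of $\Phi\alpha$, so it is a permutation.

The product of the three permutations of a triangle is now the action of $\nu$. It fixes $\omega$ whenever $\nu_{H(\omega)}=0$, which has probability at least $1-\delta$. The two permutations of a twin agree at $\omega$ only if $z$ fixes $\omega_j$. This means $z=0$, which has probability $2^{-k}\le\delta$.

(ii) Assume that $M$ does not halt. We may assume that the sets $L_i$ are nonempty. Fix for the moment the outcome of step 1. Write $U_\alpha$, $V_\gamma$ and $W_\gamma$ for the zero-one matrices of the matchings assigned to $(q,\alpha)\in S_1$, $(\mathbf e,\gamma)\in S_2$ and $(\mathbf e,\gamma)\in S_3$.

For characters $\psi$ of $\Gamma_q$ and $\chi$ of $\Gamma_{\mathbf e}$, let

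$$\hat U_\psi=\mathbb E_\alpha\,\psi(\alpha)U_\alpha,\qquad\hat V_\chi=\mathbb E_\gamma\,\chi(\gamma)V_\gamma,\qquad\hat W_\chi=\mathbb E_\gamma\,\chi(\gamma)W_\gamma.$$

The first family depends only on $q$, and the other two only on $\mathbf e$. With $\|\cdot\|$ denoting the Frobenius norm, Parseval's identity gives

$$\sum_\psi\hat U_\psi\hat U_\psi^{\top}\le I,\qquad\sum_\chi\hat W_\chi^{\top}\hat W_\chi\le I,\qquad\sum_\chi\|\hat V_\chi\|^2\le N,\qquad\sum_\chi\|\hat W_\chi\|^2\le N.\tag{7}$$

A character $\chi$ has components $\chi_{H,l}$, which we regard as characters of $\Lambda_{e_l}$ trivial on $H_l$. The *support* of $\chi$ is the set of types $H$ for which some $\chi_{H,l}$ is nontrivial, and $|\chi|$ denotes its size. We have $\mathbb E\,\chi(\nu)=(1-\delta)^{|\chi|}$. Substituting $W_{\gamma'}=\sum_\chi\chi(\gamma')\hat W_\chi$, we see that the conditional expectation of $\operatorname{cyc}(T)$ is

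$$\mathbb E_{\alpha,\gamma,\nu}\operatorname{tr}(U_\alpha V_\gamma W_{\gamma+\Phi\alpha+\nu})=\sum_\chi(1-\delta)^{|\chi|}\operatorname{tr}(\hat U_{\chi\circ\Phi}\hat V_\chi\hat W_\chi).\tag{8}$$

By the Cauchy–Schwarz inequality and (7),

$$|\operatorname{tr}(\hat U_{\chi\circ\Phi}\hat V_\chi\hat W_\chi)|\le\|\hat V_\chi\|\,\|\hat W_\chi\hat U_{\chi\circ\Phi}\|\le\|\hat V_\chi\|\,\|\hat W_\chi\|,\tag{9}$$

and the right-hand sides add up to at most $N$. We divide the characters into four classes and bound the contribution of each to the expectation of (8) over step 1.

*Class 1: $\chi\circ\iota$ is trivial.* We have

$$\mathbb E_{\gamma,z}\operatorname{tr}(V_\gamma^{\top}V_{\gamma+\iota z})=\sum_{\chi\circ\iota=1}\|\hat V_\chi\|^2,$$

and likewise for $W$. The trace on the left counts the pairs common to two matchings. Since (9) is at most $(\|\hat V_\chi\|^2+\|\hat W_\chi\|^2)/2$, this class contributes at most $\mathbb E\,|U_A\cap U_{A'}|$.

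*Class 2: the remaining characters with $|\chi|>h$.* These contribute at most $(1-\delta)^hN\le\delta N/3$.

*Class 3: the remaining characters whose support contains two types that differ only in position $j$.* For fixed $\mathbf e$ and $\chi$ with $|\chi|\le h$, at most $h^2$ values of $j$ have this property. The position $j$ is independent of $\mathbf e$, and the right-hand side of (9) does not depend on $j$. The contribution is therefore at most $h^2N/t\le\delta N/3$.

*Class 4: all other characters.* For such a $\chi$, the character $\chi\circ\iota$ is nontrivial, so some component $b=\chi_{H,j}$ is nontrivial on $J_{e_j}$. As $H_j$ is admissible, $b$ is accepted. No other type in the support agrees with $H$ outside position $j$. Hence, the component of $\chi\circ\Phi$ at $H^{(j)}$ is $b\circ\varphi_j$. Moreover, $\chi\circ\Phi$ has at most $h$ nontrivial components.

We use this to play the linear game. Condition only on $j$ and $(e_l)_{l\ne j}$. Then $e=e_j$ determines $\mathbf e$, and $x=x_j$ determines $q$. Define matrices indexed by $L_1\times L_1$ by

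$$Q^e_b=\frac1{h+1}\sum_\chi\hat W_\chi^{\top}\hat W_\chi,\qquad P^x_a=\frac1{h+1}\sum_\psi\hat U_\psi\hat U_\psi^{\top}.$$

The first sum is over all $\chi$ such that $|\chi|\le h$ and $\chi_{H,j}=b$ for some $H$. The second is over all $\psi$ that have at most $h$ nontrivial components and have $a$ as a component. Each $\chi$ is used for at most $h+1$ values of $b$, and each $\psi$ for at most $h+1$ values of $a$. By (7), the families are measurements.

The trace of a product of two positive semidefinite matrices is nonnegative, and $\|\hat W_\chi\hat U_\psi\|^2=\operatorname{tr}(\hat W_\chi^{\top}\hat W_\chi\hat U_\psi\hat U_\psi^{\top})$. Therefore,

$$\mathbb E\sum_{\chi\text{ in Class 4}}\|\hat W_\chi\hat U_{\chi\circ\Phi}\|^2\le(h+1)^2\,\mathbb E\sum_{b\in\mathrm{Acc}_e}\operatorname{tr}(Q^e_bP^x_{b\circ\varphi_j})\le(h+1)^2\sigma N.$$

The last step is Lemma 4.1(ii) with $K=|L_1|^{-1/2}I$. The bound remains true after the conditioning is removed. By the first inequality of (9) and the Cauchy–Schwarz inequality, Class 4 contributes at most $(h+1)\sigma^{1/2}N=\delta N/3$.

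Adding the four contributions proves the claim. □

## 5. Concluding remarks

We have seen that the $g_3$ errors of any relation can be reproduced approximately by a relation of bounded size, but that for an accuracy below $1/54$ no computable function of the number of attributes is such a bound. The measures $g_1$ and $g_2$ behave differently, both for replicas and for linear inequalities.

The busy beaver function in the proof of Theorem 3.1 also gives an upper bound. For fixed rational $\varepsilon$, the number of occupied cubes in Section 2 can be written with $O(4^n)$ bits. A machine that knows $n$ and this number can list relations in order of size until it has met every occupied cube. Hence, $N_3(n,\varepsilon)\le\mathrm{BB}(O(4^n))$.

The constant $1/54$ is unlikely to be the best possible. We do not know whether Theorem 3.1 holds for all $\varepsilon<1/2$. Our schemas grow with the machine, and we have not considered the growth of $N_3(n,\varepsilon)$ as $\varepsilon\to0$ with $n$ fixed. It would also be useful to find natural classes of relations that have replicas of moderate size.

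## Appendix A. Proof of Lemma 4.1

We first state the two results we need. A *synchronous game* consists of a finite set of questions, a rational distribution $\mu$ on pairs $(x,y)$ of questions, a group $\Lambda_x$ for each question, and sets $\mathrm{Acc}_{xy}$ of pairs $(a,b)$ of characters of $\Lambda_x$ and $\Lambda_y$. (We identify answer strings with characters.)

A *strategy* assigns to each $x$ orthogonal projections $\Pi^x_a$ on a common space $\mathbb C^d$, with $\sum_a\Pi^x_a=I$. Writing $\tau=\operatorname{tr}/d$, its *success probability* is

$$\mathbb E_{(x,y)\sim\mu}\sum_{(a,b)\in\mathrm{Acc}_{xy}}\tau(\Pi^x_a\Pi^y_b).$$

We may assume that $\mathrm{Acc}_{xx}$ contains only pairs $(a,a)$, since other pairs contribute nothing. A strategy defines representations $O^x(\alpha)=\sum_aa(\alpha)\Pi^x_a$ of the groups $\Lambda_x$.

**Theorem A.1** (Bowen et al. [3, Theorems 1.1 and 2.31]). *There is an algorithm that, given $M$, constructs a synchronous game with the following properties. If $M$ halts, there is a strategy with success probability $1$ in which every $O^x(\alpha)$ is a signed permutation matrix, and $O^x(\alpha)$ commutes with $O^y(\beta)$ whenever $\mu(x,y)>0$. If $M$ does not halt, every strategy has success probability at most $1/2$.*

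A two-player game is a *projection game* if the two questions and the answer of one designated player leave at most one winning answer for the other. The *entangled value* is the supremum of the winning probability for players who share a finite-dimensional quantum state. In the *$m$-fold repetition* the players must win $m$ independent instances at once.

**Theorem A.2** (Dinur et al. [4, Theorem 1]). *For all $\eta,\sigma>0$ there is an $m$ such that the $m$-fold repetition of every projection game with entangled value at most $1-\eta$ has entangled value at most $\sigma$.*

From the game of Theorem A.1 we form a linear game $\mathcal G$ in the standard way. Draw a pair $e$ from $\mu$, and let $x$ be its first or second member with equal probability. Let $\Lambda_e$ be the product of the two groups, let $\varphi$ be the inclusion of the chosen factor, and let $\mathrm{Acc}_e$ be as in the original game.

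For accepted $b$, the character $b\circ\varphi$ is determined by $e$, $x$ and $b$, also when the two members of $e$ are equal. Thus, $\mathcal G$ is a projection game. By the Schmidt decomposition of the shared state, the value defined by (6) is its entangled value (see [4, Claim 2]). The same holds for its repetitions.

The next lemma uses known rounding methods. The first step follows the idea of Vidick [15], and the second that of de la Salle [12]. We include a direct proof.

**Lemma A.3.** *If $M$ does not halt, the value of $\mathcal G$ is at most $1-\eta$, where $\eta=1/2500$.*

**Proof.** Suppose that (6) exceeds $1-\eta$ for some $Q$, $P$ and $K=\operatorname{diag}(k_u)$. Define measurements

$$\bar Q^x_a=\mathbb E\Bigl[\ \sum_{b\in\mathrm{Acc}_e,\ b\circ\varphi=a}Q^e_b\ \Bigm|\ x\Bigr].$$

We first eliminate $K$. Let $w_{uv}=\mathbb E_x\sum_a|\bar Q^x_a(u,v)|^2$, and define $w'_{uv}$ in the same way from $P$. Both matrices are symmetric and have row sums at most $1$, because the squares of the members of a measurement add up to at most $I$. In particular, $\sum w'_{uv}k_uk_v\le1$. Expression (6) equals

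$$\sum_{u,v}k_uk_v\,\mathbb E_x\sum_a\bar Q^x_a(u,v)P^x_a(v,u),$$

so the Cauchy–Schwarz inequality gives $\sum w_{uv}k_uk_v\ge(1-\eta)^2\ge1-2\eta$.

Let $c=\sum w_{uv}\min(k_u^2,k_v^2)$. The corresponding sum with the maximum is at most $2-c$. A second application of the Cauchy–Schwarz inequality gives $(1-2\eta)^2\le c(2-c)$, whence $c\ge1-2\sqrt\eta=0.96$. For the sets $S_\theta=\{u\mid k_u^2>\theta\}$ we have

$$\int_0^\infty|S_\theta|\,d\theta=1\quad\text{and}\quad\int_0^\infty\sum_{u,v\in S_\theta}w_{uv}\,d\theta=c.$$

Hence, some nonempty set $S$ satisfies $\sum_{u,v\in S}w_{uv}\ge0.96|S|$. Replace every $Q^e_b$ and $\bar Q^x_a$ by its principal submatrix on $S$, and let $d=|S|$. We still have measurements, and now

$$\mathbb E_x\sum_a\tau\bigl((\bar Q^x_a)^2\bigr)\ge0.96.\tag{10}$$

Next we construct projections. Fix $x$, and choose an orthonormal eigenbasis for each $\bar Q^x_a$. The eigenvalues of all these matrices lie in $[0,1]$ and add up to at most $d$. Therefore, the $d$ largest of them, $\lambda_1,\dots,\lambda_d$, satisfy $\sum_j\lambda_j\ge\sum_a\operatorname{tr}((\bar Q^x_a)^2)$. Let $\lambda_j$ belong to $\bar Q^x_{a(j)}$, and let $v_j$ be its eigenvector scaled to length $\lambda_j^{1/2}$.

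The matrix $Y$ with columns $v_j$ satisfies $YY^*\le\sum_a\bar Q^x_a\le I$. Take a polar decomposition $Y=Z|Y|$, where $Z$ is unitary with columns $z_j$. Since $0\le|Y|\le I$,

$$z_j^*v_j=|Y|_{jj}\ge(Y^*Y)_{jj}=\lambda_j.$$

The projections $\Pi^x_a=\sum_{a(j)=a}z_jz_j^*$ add up to $I$. As $\bar Q^x_{a(j)}\ge v_jv_j^*$, they satisfy

$$\sum_a\tau(\Pi^x_a\bar Q^x_a)\ge\frac1d\sum_j\lambda_j^2\ge\Bigl(\frac1d\sum_j\lambda_j\Bigr)^2\ge\Bigl(\sum_a\tau\bigl((\bar Q^x_a)^2\bigr)\Bigr)^2.$$

By (10) and convexity,

$$\mathbb E_x\sum_a\tau(\Pi^x_a\bar Q^x_a)\ge0.92.\tag{11}$$

Finally, we estimate the success probability $p_e$ of the strategy $\Pi$ on the pair $e=(x,y)$. Any two projections satisfy $\Pi\Pi'+\Pi'\Pi\ge3\Pi+3\Pi'-4I$, as one sees by expanding $(2I-\Pi-\Pi')^2\ge0$. With sums over $(a,b)\in\mathrm{Acc}_e$, we have $\sum\tau((Q^e_{ab})^2)\le1$. The Cauchy–Schwarz inequality now gives

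$$p_e^{1/2}\ge\operatorname{Re}\sum\tau(\Pi^x_a\Pi^y_bQ^e_{ab})\ge\frac32\sum\tau\bigl((\Pi^x_a+\Pi^y_b)Q^e_{ab}\bigr)-2.$$

By (11), the expectation of the right-hand side is at least $3\cdot0.92-2=0.76$. Hence, $\mathbb E\,p_e\ge0.76^2>1/2$, contrary to Theorem A.1. □

**Proof of Lemma 4.1.** Take $m$ from Theorem A.2 for $\eta=1/2500$ and the given $\sigma$. The $m$-fold repetition $\mathcal G^m$ is a linear game whose groups, homomorphisms and accepted sets are products of those of $\mathcal G$. If $M$ does not halt, its value is at most $\sigma$.

If $M$ halts, take the strategy of Theorem A.1. For $e=(x,y)$, put $O^e(\alpha,\beta)=O^x(\alpha)O^y(\beta)$. Say that a character $b$ *occurs* in a representation $O$ if some $v\ne0$ satisfies $O(g)v=b(g)v$ for all $g$. If $(a,b)$ occurs in $O^e$, then $\tau(\Pi^x_a\Pi^y_b)>0$. Since the strategy always succeeds, $(a,b)$ is accepted. By taking tensor products we obtain for $\mathcal G^m$ representations $O^e$ and $O^x$ by signed permutation matrices, such that $O^e\circ\varphi=O^x$ and only accepted characters occur in $O^e$.

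It remains to remove the signs. In $\mathcal G^m$, replace every group $\Lambda$ by $(\mathbb F_2\times\Lambda)^k$ and every $\varphi$ by $(\mathrm{id}\times\varphi)^k$. Let $J_e=(\mathbb F_2\times\{0\})^k$. A character of a new group is a list $((c_1,b_1),\dots,(c_k,b_k))$. If some $c_l$ is nontrivial, define the *lead* of the character to be $b_l$ for the first such $l$. A character is accepted in the new game if it has a lead and the lead is accepted in $\mathcal G^m$.

Taking the lead commutes with composition by $\varphi$. Given measurements for the new game, add up the matrices whose characters have the same lead, and discard those without a lead. This gives measurements for $\mathcal G^m$ and does not decrease (6). Part (ii) follows.

For part (i), let $\Sigma$ consist of the standard basis vectors of the representation space and their negatives. Let $(\zeta,\beta)\in\mathbb F_2\times\Lambda$ act on $\Sigma$ as $(-1)^\zeta O(\beta)$, and let the new groups act coordinatewise on $\Omega_0=\Sigma^k$. The actions are compatible with the maps $\varphi$. A nonzero element of $J_e$ changes the sign of some coordinate, so it has no fixed point.

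The stabilizer of $(\omega_1,\dots,\omega_k)$ is the product of the stabilizers $H_l\subseteq\mathbb F_2\times\Lambda_e$ of the coordinates. Consider a character that is trivial on this product but not on $J_e$. Let $b_l$ be its lead, let $\xi=(c_l,b_l)$, and put

$$v=\sum_{g\in\mathbb F_2\times\Lambda_e}\xi(g)\,g\omega_l.$$

We have $\xi=1$ on $H_l$. The elements that map $\omega_l$ to $-\omega_l$ form the coset $H_l+(1,0)$, on which $\xi=-1$. Hence, the inner product of $v$ and $\omega_l$ is $2|H_l|$, and $v\ne0$. Also, $O^e(\beta)v=b_l(\beta)v$ for all $\beta$. Thus, $b_l$ occurs in $O^e$ and is accepted. This shows that the stabilizer is admissible. □

## References

[1] C. Beeri, M. Dowd, R. Fagin and R. Statman, On the structure of Armstrong relations for functional dependencies, *J. ACM* 31 (1984) 30–46.

[2] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, The Aldous–Lyons conjecture I: Subgroup tests, arXiv:2408.00110.

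[3] L. Bowen, M. Chapman and T. Vidick, The Aldous–Lyons conjecture II: Undecidability, arXiv:2501.00173.

[4] I. Dinur, D. Steurer and T. Vidick, A parallel repetition theorem for entangled projection games, *Comput. Complexity* 24 (2015) 201–254; numbering as in arXiv:1310.4113.

[5] N. Fröhlich, M. Häggblom, Å. Hirvonen and M. Hirvonen, Approximate functional dependencies—implication problem revisited, arXiv:2608.16570.

[6] J. Håstad, Some optimal inapproximability results, *J. ACM* 48 (2001) 798–859.

[7] S. Khot, Hardness results for coloring 3-colorable 3-uniform hypergraphs, in: *Proc. 43rd IEEE Symp. on Foundations of Computer Science* (2002).

[8] J. Kivinen and H. Mannila, Approximate inference of functional dependencies from relations, *Theoret. Comput. Sci.* 149 (1995) 129–149.

[9] L. Lovász, Very large graphs, arXiv:0902.0132.

[10] C. Lyons, G. Terlov and Z. Vidnyánszky, The ineffectiveness of the regularity lemma for bounded degree graphs, arXiv:2505.06215.

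[11] T. Radó, On non-computable functions, *Bell System Tech. J.* 41 (1962) 877–884.

[12] M. de la Salle, Orthogonalization of positive operator valued measures, *C. R. Math.* 360 (2022) 549–560.

[13] A. Taller and T. Vidick, Approximating the quantum value of an LCS game is RE-hard, arXiv:2507.22444.

[14] J. Väänänen, The logic of approximate dependence, in: *Rohit Parikh on Logic, Language and Society* (Springer, 2017).

[15] T. Vidick, Almost synchronous quantum correlations, *J. Math. Phys.* 63 (2022) 022201.

[16] G. Yashfe, On the recognition problem for limits of entropy functions, arXiv:2509.06302.

[17] Undecidability of bag query containment and unconditional linear information inequalities, preprint, arXiv:2612.24918.

[18] LIN-MIP\* = RE, preprint, arXiv:2612.47621.

[19] LIN-MIP\* = RE with perfect completeness and optimal communication, preprint, arXiv:2612.47756.
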